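\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.04in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[compact]{titlesec}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\mbN}{\mathbb{N}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\be}{\bm{e}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\Fbar}{\bar{F}}
\newcommand{\Ft}{\widetilde{F}}
\DeclareMathOperator{\sgn}{sgn}

\title{Uniform Integrability Is the Exact Noise Condition for\\ Bi-Fidelity Derivative-Free Stochastic Trust Region Optimization}
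\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bi-fidelity stochastic optimization pairs an expensive \textit{high-fidelity} (HF) simulation with a cheap \textit{low-fidelity} (LF) one. Ha and Mueller proved that their trust region method ASTRO-BFDF drives the HF gradient to zero almost surely when both simulations have sub-exponential noise and both mean functions have Lipschitz gradients. We determine how far these hypotheses can be relaxed. We propose a multi-radius variant, MR-BFDF, and prove the same conclusion when the HF noise is only uniformly integrable and the HF gradient is only uniformly continuous. Nothing is assumed about the LF simulation or the local models. In dimension $d\ge2$ the noise condition is exact: a uniform bound on $\mbE\,\psi(|\text{noise}|)$ admits a convergent method if and only if $\psi(t)/t\to\infty$. In dimension one, existence of the mean is enough. Without knowing the tails or the smoothness, MR-BFDF also attains almost sure rates that hold at all sufficiently large budgets. For Lipschitz gradients and noise with a bounded $L\log^bL$ moment, we show that its rate is optimal.
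\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the stochastic optimization problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\real^d} f^h(\bx)=\mbE[F^h(\bx,\xi^h)],
\end{equation}
in which $f^h$ is bounded below, may be nonconvex, and is accessible only through replications of a high-fidelity (HF) simulation $F^h$. Averaging $n$ replications gives the crude Monte Carlo (CMC) estimate $\Fbar^h(\bx,n)$. In the bi-fidelity setting one may also call a low-fidelity (LF) simulation $F^\ell$, with sample mean $\Fbar^\ell(\bx,n)$. An HF replication costs $1$ and an LF replication costs $w^\ell\le1$.

Ha and Mueller \cite{HM24} introduced the trust region (TR) method ASTRO-BFDF for this setting. Their main result \cite[Theorem 2]{HM24} is that its incumbents satisfy
\begin{equation}\label{eq:goal}
\lim_{k\to\infty}\|\nabla f^h(\bX_k)\|=0\quad\text{with probability one.}
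\end{equation}
They assume that both mean functions have Lipschitz gradients, that the noise of both simulations obeys a uniform Bernstein condition, that the steps give a fraction of the Cauchy decrease, and that the model Hessians are bounded. The first two conditions are hard to verify for a black box, and the second excludes outputs with heavy tails. Problem \eqref{eq:problem} itself needs only that the mean exist. This gap raises two questions.
\begin{enumerate}
\item[Q1.] What is the weakest condition on the size of the noise under which some method achieves \eqref{eq:goal}?
\item[Q2.] Can one method achieve \eqref{eq:goal} under that condition, knowing neither the noise nor the smoothness, and at what sampling cost?
\end{enumerate}
We first review the three ingredients of ASTRO-BFDF with these questions in mind.

\subsection{Adaptive Sampling}
ASTRO-DF \cite{SHP18} and its bi- and multi-fidelity extensions \cite{HM24,HM25} sample until the estimated standard error falls below a multiple of the squared TR radius. Under sub-exponential noise, Ha, Shashaani and Pasupathy \cite{HSP24} showed that ASTRO-DF first reaches an $\epsilon$-stationary point after $\widetilde\mcO(\epsilon^{-6})$ replications, almost surely. Smaller exponents are known when the sample paths are regular and common random numbers (CRN) or stratification are used \cite{HSP24,SCD26,ASJ26}. All of these sampling rules are built on a finite variance.

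Infinite variance has been treated under a moment bound of order $p>1$. Rinaldi, Vicente and Zeffiro \cite{RVZ23} prove Clarke stationarity of certain limit points for nonsmooth objectives, with sample sizes and an acceptance test that depend on $p$. Fang, Lavaei and Na \cite{FLN25} obtain high-probability iteration bounds under such a moment, given a probabilistic gradient oracle. These are the closest results we know. A moment of order $p>1$ supplies a polynomial rate in the law of large numbers. Uniform integrability supplies a uniform law of large numbers \cite{Chung51}, but no rate.

\subsection{Bi-fidelity Monte Carlo}
Bi-fidelity Monte Carlo (BFMC) \cite{PWG16} uses the LF output as a control variate:
\begin{equation}\label{eq:bfmc}
\Fbar^{\mathsf{bf}}(\bx,n,v,c)=\Fbar^h(\bx,n)-c\left(\Fbar^\ell(\bx,n)-\Fbar^\ell(\bx,v)\right),\qquad v\ge n.
\end{equation}
The estimate inherits the tails of the LF noise. In addition, $c$ is usually fitted to the same data, so concentration inequalities for a fixed $c$ do not apply directly. We avoid both difficulties by confining \eqref{eq:bfmc} between two order statistics of HF block means. This is a form of the median-of-means principle \cite{NY83,LM19}.

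\subsection{Stochastic Trust Region Algorithms}
Analyses of stochastic TR methods \cite{SHP18,CMS18,BCMS19} keep the estimation error below the decrease expected at the current radius, and then sum the decreases. With no rate for the error, neither step is available. We therefore keep a whole ladder of radii active, and we compare the candidates with a slowly growing list of early incumbents.

Several ideas here are borrowed. Treating design points as candidates comes from direct search \cite{KLT03} and was brought into ASTRO-DF in \cite{HS25}. Noise conditions in the form of a uniform law of large numbers, and the re-estimation of visited points, appear in global random search; see Devroye and Krzy\.zak \cite{DK02}. Validating a few points with a large sample follows Ghadimi and Lan \cite{GL13}. Our lower bounds hide a change of mean in a rare event, as Bahadur and Savage did \cite{BS56}, and repeat this along a sparse sequence of sample sizes, in the manner of Devroye \cite{Dev82}.

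\subsection{Summary of Results and Insight}
We propose a multi-radius bi-fidelity derivative-free method, MR-BFDF, and prove the following.
\begin{enumerate}
\item[(a)] For Q1, MR-BFDF satisfies \eqref{eq:goal} whenever the HF noise is uniformly integrable and $\nabla f^h$ is uniformly continuous (Theorem \ref{thm:conv}). The hypotheses of \cite{HM24} on the LF simulation, the Cauchy decrease and the model Hessians are all removed.
\item[(b)] For $d\ge2$, no method can do with a weaker moment condition (Theorem \ref{thm:nec} and Corollary \ref{cor:iff}). The counterexample has $f^h(\bx)=\|\bx\|^2$, an exact LF simulation, and HF noise that is bounded at each point. Uniform continuity of the gradient cannot be dropped either. For $d=1$, no condition on the noise is needed beyond its mean (Theorem \ref{thm:one}).
\item[(c)] For Q2, the solution recommended by MR-BFDF has an explicit almost sure rate for every noise modulus and every modulus of continuity (Theorem \ref{thm:rate}). With a $p$-th moment, $1<p\le2$, and a $\nu$-H\"older gradient, it is $\epsilon$-stationary at all budgets beyond
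\[
\mcO\!\left(\epsilon^{-a}\log^2(1/\epsilon)\right),\qquad a=\frac{1+\nu}{\nu}\cdot\frac{2p-1}{p-1}.
\]
For $p=2$ and $\nu=1$ this is the exponent $6$ of \cite{HSP24}, now for the last exit time and under bounded variance alone.
\item[(d)] With a Lipschitz gradient and a bounded $L\log^bL$ moment, the rate at budget $W$ is $(\log W)^{-b/2}$, and no method improves on it (Theorem \ref{thm:lower}).
\end{enumerate}
The positive results concern a modified algorithm. Some modification is necessary, since ASTRO-BFDF itself can stall under a bounded moment of order $5/4$ (Remark \ref{rem:stall}).

\section{Preliminaries}
This section fixes the notation, states the two standing assumptions, and proves two elementary estimates.

\subsection{Notation}
Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\be_1,\dots,\be_d$ are the coordinate vectors, and $\mcB(\bx;\Delta)$ is a closed ball. In proofs we write $f$ for $f^h$. The HF noise is $E(\bx)=F^h(\bx,\xi^h)-f^h(\bx)$. We abbreviate ``with probability one'' to w.p.1. Simulations and algorithmic choices are measurable, and ties are broken by a fixed rule.

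Each batch of replications is requested at points determined by the past. It is driven by iid random inputs that are independent of the past. Within a batch the inputs may be shared across points and fidelities, so CRN are allowed but not required.

\subsection{Key Definitions}
\begin{definition}[moduli]
The modulus of continuity of the gradient and the noise modulus are
\[
\omega(t)=\sup_{\|\bx-\by\|\le t}\|\nabla f^h(\bx)-\nabla f^h(\by)\|,\qquad
\varphi(n)=\sup_{\bx\in\real^d}\mbE\left|\Fbar^h(\bx,n)-f^h(\bx)\right|.
\]
\end{definition}

The next definition gives a measure of stationarity that involves function values only.

\begin{definition}[design set and gain]
Fix $\Delta_{\max}>0$ and let $\Delta_j=2^{-j}\Delta_{\max}$. The design set of depth $r$ at $\bx$ is
\[
\mcX_r(\bx)=\{\bx\}\cup\{\bx\pm\Delta_j\be_i:\ 1\le i\le d,\ 0\le j\le r\}.
\]
The gains at $\bx$ are
\[
\Gamma_r(\bx)=f^h(\bx)-\min_{\by\in\mcX_r(\bx)}f^h(\by)\ge0,\qquad \Gamma(\bx)=\sup_r\Gamma_r(\bx).
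\]
The estimated gain $\hat\Gamma_r(\bx)$ is obtained from $\Gamma_r(\bx)$ by replacing each value of $f^h$ with an estimate.
\end{definition}

By a local model on $\mcB(\bx;\Delta)$ we mean the quadratic with diagonal Hessian that interpolates estimates at $\bx$ and $\bx\pm\Delta\be_i$, $1\le i\le d$. Any other model would serve equally well in the analysis.

\subsection{Standing Assumptions}
\begin{assumption}[function]\label{as:f}
The function $f^h$ is bounded below and differentiable on $\real^d$, and $\nabla f^h$ is uniformly continuous.
\end{assumption}

Thus $\omega$ is finite and nondecreasing, and $\omega(t)\to0$ as $t\downarrow0$.

\begin{assumption}[stochastic noise]\label{as:ui}
The HF noise is uniformly integrable:
\[
\tau(t):=\sup_{\bx\in\real^d}\mbE\left[|E(\bx)|\,\ind\{|E(\bx)|>t\}\right]\to0\quad\text{as }t\to\infty.
\]
\end{assumption}

By the de la Vall\'ee-Poussin criterion, Assumption \ref{as:ui} holds if and only if
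\begin{equation}\label{eq:psi}
\sup_{\bx\in\real^d}\mbE\,\psi(|E(\bx)|)<\infty
\end{equation}
for some nondecreasing $\psi:[0,\infty)\to[0,\infty)$ with $\psi(t)/t\to\infty$. A uniform Bernstein condition gives \eqref{eq:psi} with $\psi(t)=t^2$. The LF simulation may return arbitrary real numbers and need not have a mean.

\subsection{Useful Results}
The first lemma is a standard truncation estimate.

\begin{lemma}[uniform law of large numbers]\label{lem:lln}
Under Assumption \ref{as:ui}, $\varphi$ is finite and nonincreasing, and $\varphi(n)\to0$. Moreover:
\begin{enumerate}
\item[(i)] if $\sup_{\bx}\mbE|E(\bx)|^p\le\sigma^p$ with $1<p\le2$, then $\varphi(n)\le3\sigma n^{-(p-1)/p}$;
\item[(ii)] if \eqref{eq:psi} holds with $\psi(t)=t\log^b(2+t)$ and $b>0$, then $\varphi(n)=\mcO((\log n)^{-b})$.
\end{enumerate}
\end{lemma}
\begin{proof}
A mean of $n+1$ errors is the average of its $n+1$ leave-one-out means, so $\varphi(n+1)\le\varphi(n)$. Also $\varphi(1)\le t+\tau(t)<\infty$ for large $t$. Split each error according to whether its absolute value exceeds $t$, and center both parts. This gives
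\[
\varphi(n)\le\sqrt{V(t)/n}+2\tau(t),\qquad V(t)=\sup_{\bx}\mbE\left[E(\bx)^2\ind\{|E(\bx)|\le t\}\right]\le t^2 .
\]
The choice $t=n^{1/4}$ proves $\varphi(n)\to0$. It also proves (ii), because there $\tau(t)=\mcO((\log t)^{-b})$. For (i), use $V(t)\le\sigma^pt^{2-p}$ and $\tau(t)\le\sigma^pt^{1-p}$ with $t=\sigma n^{1/p}$.
\end{proof}

The second lemma shows that the gain controls the gradient at every scale simultaneously.

\begin{lemma}[gain and gradient]\label{lem:gain}
Under Assumption \ref{as:f}, for all $\bx\in\real^d$, $t\in(0,\Delta_{\max}]$ and $r\ge0$,
\begin{align}
\|\nabla f^h(\bx)\|&\le\sqrt d\left(\omega(t)+2\Gamma(\bx)/t\right),\label{eq:grad}\\
\Gamma(\bx)&\le\Gamma_r(\bx)+2\Delta_r\,\omega(\Delta_r).\label{eq:depth}
\end{align}
\end{lemma}
\begin{proof}
Let $g=\max_i|\partial_if(\bx)|$, and let $m_j$ be the largest of the $2d$ numbers $f(\bx)-f(\bx\pm\Delta_j\be_i)$. The mean value theorem gives $|m_j-\Delta_jg|\le\Delta_j\omega(\Delta_j)$. Choosing $j$ with $t/2<\Delta_j\le t$ yields $g\le\omega(t)+2\Gamma(\bx)/t$, which implies \eqref{eq:grad}. For $j>r$ we have
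\[
m_j\le\Delta_r\left(g+\omega(\Delta_r)\right)\le m_r+2\Delta_r\omega(\Delta_r),
\]
which implies \eqref{eq:depth}.
\end{proof}

\section{Multi-Radius Bi-fidelity Trust Region Optimization}
Like ASTRO-BFDF, MR-BFDF first tries steps proposed by an LF model and then falls back on HF models. It differs in two components.
\begin{itemize}
\item[(1)] Function estimates are safeguarded, and their sample size is tied to an estimated gain instead of the TR radius.
\item[(2)] An HF iteration examines a ladder of radii together with a few early incumbents.
\end{itemize}
The following example shows why a change is needed.

\begin{remark}[stalling of ASTRO-BFDF]\label{rem:stall}
Let $\xi$ be uniform on $[0,1]$, $c\in(0,1)$ and $\pi(\bx)=c\min\{1,\|\bx\|\}^5$. Put $F^\ell\equiv0$, $F^h(\bm0,\xi)=0$, and
\[
F^h(\bx,\xi)=\ind\{\xi\le\pi(\bx)\}\,\sin(x_1)/\pi(\bx)\qquad(\bx\ne\bm0).
\]
Then $f^h(\bx)=\sin x_1$ and $\mbE|F^h(\bx,\xi)|^{5/4}\le c^{-1/4}$ for all $\bx$. Start ASTRO-BFDF at the origin. While all observations are zero, it rejects every candidate, leaves its LF loop after finitely many passes, and shrinks the HF radius $\Delta_k^h$ geometrically. Iteration $k$ then uses $\mcO(\lambda_k(\Delta_k^h)^{-4})$ replications, where the inflation factor $\lambda_k$ is polylogarithmic. Each replication is nonzero with probability at most $c(\Delta_k^h)^5$. By a union bound, the probability of ever seeing a nonzero value is $\mcO(c)$. For small $c$, with probability at least $1/2$ the method stays forever at a point where $\|\nabla f^h\|=1$.
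\end{remark}

\subsection{Safeguarded Bi-Fidelity Estimation}
Algorithm \ref{alg:est} computes a BFMC estimate and projects it onto an interval determined by the HF replications alone. A fixed constant $\kappa\ge1$ limits the LF effort.

\begin{algorithm}[htp]
\caption{$\Ft(\bx)=\texttt{SBFE}(\bx,r,n)$}\label{alg:est}
\begin{algorithmic}[1]
\REQUIRE Point $\bx$, confidence index $r\in\mbN$, block size $n\in\mbN$.
\STATE Draw $4r$ blocks of $n$ HF replications, and sort the block means as $B_{(1)}\le\dots\le B_{(4r)}$.
\STATE Choose $v\in[4rn,4\kappa rn]$ and $c\in\real$ by any rule, possibly using the data. Compute $\Fbar^{\mathsf{bf}}(\bx,4rn,v,c)$. The choice $c=0$ gives CMC.
\RETURN the point of $[B_{(r)},B_{(3r+1)}]$ nearest to $\Fbar^{\mathsf{bf}}(\bx,4rn,v,c)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[effect of the safeguard]
Whenever the interval contains $f^h(\bx)$, the projection cannot increase the error, so any variance reduction achieved by BFMC is kept. For symmetric noise, for instance, Hoeffding's inequality shows that this happens with probability at least $1-2e^{-r/2}$.
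\end{remark}

\subsection{Multi-Radius Stochastic Trust Region Method}
Algorithm \ref{alg:main} runs in epochs $r=1,2,\dots$, and the budget roughly doubles from one epoch to the next. Besides the incumbent $\bX_k$, it maintains a recommended solution $\bZ_r$ and the estimated gain $G_r$ of that solution.

\begin{algorithm}[htp]
\small
\caption{\texttt{MR-BFDF}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Initial point $\bx_0$, maximum radius $\Delta_{\max}>0$, sufficient reduction constant $\zeta>0$, integer $R\ge0$.
\ENSURE Incumbents $\{\bX_k\}$ and recommended solutions $\{\bZ_r\}$.
\STATE Set $k=0$, $\bX_0=\bZ_1=\bx_0$ and $G_1=1$.
\FOR{$r=1,2,\dots$}
\STATE Set $\theta_r=\min\{1,\max\{G_r,2^{-r/2}\}\}$, $T_r=\lceil1/\theta_r\rceil$ and $N_r=\lceil2^r\theta_r\rceil$.
\FOR{$T_r$ rounds}
\FOR{at most $R$ passes}
\STATE Choose $\Delta^\ell\in(0,\Delta_{\max}]$. Build an LF model on $\mcB(\bX_k;\Delta^\ell)$ from at most $4\kappa rN_r$ LF replications per design point. Let $\bX^{s,\ell}\in\mcB(\bX_k;\Delta^\ell)$ be an approximate minimizer.
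\STATE Estimate $f^h$ at $\bX_k$ and $\bX^{s,\ell}$ by $\texttt{SBFE}(\cdot,r,N_r)$.
\STATE (\emph{LF iteration}) If $\Ft(\bX_k)-\Ft(\bX^{s,\ell})\ge\zeta(\Delta^\ell)^2$, set $\bX_{k+1}=\bX^{s,\ell}$ and $k=k+1$.
\ENDFOR
\STATE \label{st:design} Estimate $f^h$ on $\mcX_r(\bX_k)$ by $\texttt{SBFE}(\cdot,r,N_r)$, and record $\hat\Gamma_r(\bX_k)$.
\STATE For $j=0,\dots,r$, build an HF model on $\mcB(\bX_k;\Delta_j)$ from these estimates, and let $\bX^{s,j}$ be an approximate minimizer.
\STATE \label{st:cand} Estimate $f^h$ at $\bX^{s,0},\dots,\bX^{s,r}$ and at the \emph{anchors} $\bX_0,\dots,\bX_{r-1}$ by $\texttt{SBFE}(\cdot,r,N_r)$.
\STATE (\emph{HF iteration}) Let $\bX_{k+1}$ be the point with the smallest estimate in Steps \ref{st:design} and \ref{st:cand}. Set $k=k+1$.
\ENDFOR
\STATE Let $\bY_r$ be the point with the smallest gain recorded in Step \ref{st:design} during this epoch.
\STATE \label{st:check} Compute new estimates $\hat\Gamma_r(\bZ_r)$ and $\hat\Gamma_r(\bY_r)$ by $\texttt{SBFE}(\cdot,r,2^r)$. Let $G_{r+1}$ be the smaller one, and let $\bZ_{r+1}$ be the corresponding point.
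\ENDFOR
\end{algorithmic}
\end{algorithm}

Every epoch contains an HF iteration, so the anchors exist when they are needed. The radius $\Delta^\ell$ and the number of LF passes may follow any rule, such as the radius update and the adaptive correlation constant of \cite{HM24}. The models propose candidates, while the guarantees come from the design points and the anchors.

The rule for $T_r$ and $N_r$ reflects a trade-off. To reduce a gain of size $\theta_r$, the method may need about $1/\theta_r$ iterations. It schedules that many and divides $2^r$ evenly among them. The analysis will show that this rule finds the right balance without information on $\varphi$ or $\omega$.

\section{Convergence Analysis}
We state the two upper bounds and then prove them in turn.

\subsection{Main Results}
\begin{theorem}[Almost Sure Convergence]\label{thm:conv}
Let Assumptions \ref{as:f} and \ref{as:ui} hold. For every LF simulation, the incumbents of Algorithm \ref{alg:main} satisfy, w.p.1,
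\[
\lim_{k\to\infty}\|\nabla f^h(\bX_k)\|=0,
\]
and $f^h(\bX_k)$ converges to a finite limit.
\end{theorem}

To state the rate, let $\bZ(W)$ be the latest recommended solution computed within total cost $W$. For $B>0$ define
\begin{equation}\label{eq:delta}
\delta(B)=B^{-1/2}+\min_{n\in\mbN}\left\{\frac nB+\varphi(n)\right\}.
\end{equation}
The function $\delta$ is nonincreasing and satisfies $\delta(2B)\ge\delta(B)/2$. By Lemma \ref{lem:lln}, $\delta(B)\to0$ as $B\to\infty$.

\begin{theorem}[Almost Sure Rate]\label{thm:rate}
Let Assumptions \ref{as:f} and \ref{as:ui} hold, and put $\kappa_\Gamma=256(R+5)$. There is a constant $\kappa_W\ge1$, depending only on $d$, $R$ and $\kappa$, such that w.p.1, for all sufficiently large $W$,
\[
\|\nabla f^h(\bZ(W))\|\le\sqrt d\inf_{0<t\le\Delta_{\max}}\left\{\omega(t)+\frac{2\kappa_\Gamma}{t}\,\delta\!\left(\frac{W}{\kappa_W(\log_2W)^2}\right)\right\}.
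\]
\end{theorem}

\begin{corollary}[Sample Complexity]\label{cor:rates}
In the setting of Theorem \ref{thm:rate}, let $\omega(t)\le Lt^\nu$ for some $L>0$ and $\nu\in(0,1]$.
\begin{enumerate}
\item[(i)] Suppose $\sup_{\bx}\mbE|E(\bx)|^p<\infty$ with $1<p\le2$, and put $a=\frac{(1+\nu)(2p-1)}{\nu(p-1)}$. Then w.p.1, as $\epsilon\downarrow0$,
\[
\sup\{W:\|\nabla f^h(\bZ(W))\|>\epsilon\}=\mcO\!\left(\epsilon^{-a}\log^2(1/\epsilon)\right).
\]
\item[(ii)] Suppose \eqref{eq:psi} holds with $\psi(t)=t\log^b(2+t)$ and $b>0$. Then w.p.1, as $W\to\infty$,
\[
\|\nabla f^h(\bZ(W))\|=\mcO\!\left((\log W)^{-b\nu/(1+\nu)}\right).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Taking $t=\delta^{1/(1+\nu)}$ in Theorem \ref{thm:rate} gives a bound of order $\delta^{\nu/(1+\nu)}$. In case (i), Lemma \ref{lem:lln} with $n=\lceil B^{p/(2p-1)}\rceil$ gives $\delta(B)=\mcO(B^{-(p-1)/(2p-1)})$. The gradient norm is therefore $\mcO((\log^2W/W)^{1/a})$, which implies the claim. In case (ii), $n=\lceil\sqrt B\rceil$ gives $\delta(B)=\mcO((\log B)^{-b})$.
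\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}
Probability enters only through the first lemma.

\begin{lemma}\label{lem:acc}
Let Assumption \ref{as:ui} hold. W.p.1, for all sufficiently large $r$, every call $\texttt{SBFE}(\bx,r,n)$ made in epoch $r$ satisfies $|\Ft(\bx)-f^h(\bx)|\le32\varphi(n)$.
\end{lemma}
\begin{proof}
Condition on the history before the batch that contains the call. The $4r$ block means are independent. By Markov's inequality, each differs from $f(\bx)$ by more than $32\varphi(n)$ with probability at most $1/32$.

If $\Ft(\bx)<f(\bx)-32\varphi(n)$, the same inequality holds for $B_{(1)},\dots,B_{(r)}$. If $\Ft(\bx)>f(\bx)+32\varphi(n)$, the same inequality holds for $B_{(3r+1)},\dots,B_{(4r)}$. In either case at least $r$ blocks are inaccurate, which has probability at most
\[
\binom{4r}{r}32^{-r}\le2^{-r}.
\]
Each round makes $\mcO(r)$ calls, as does Step \ref{st:check}, and $T_r\le2^{r/2}+1$. Hence epoch $r$ contains an inaccurate call with probability $\mcO(r2^{-r/2})$. These probabilities are summable, and the Borel--Cantelli lemma applies.
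\end{proof}

Fix a sample path on which Lemma \ref{lem:acc} holds, and put $\varepsilon_r=32\varphi(N_r)$. Since $N_r\ge2^{r/2}$, we have $\varepsilon_r\to0$. Every epoch is finite, so the epoch index of iteration $k$ tends to infinity with $k$. For large $r$, an HF iteration $k$ of epoch $r$ satisfies
\begin{align}
f(\bX_{k+1})&\le f(\bX_k)-\Gamma_r(\bX_k)+2\varepsilon_r,\label{eq:hf}\\
f(\bX_{k+1})&\le f(\bX_j)+2\varepsilon_r\qquad(0\le j<r),\label{eq:anchor}
\end{align}
because the design points and the anchors are among its candidates. An LF iteration $k$ of epoch $r$ satisfies
\begin{equation}\label{eq:lf}
f(\bX_{k+1})\le f(\bX_k)-\zeta\|\bX_{k+1}-\bX_k\|^2+2\varepsilon_r .
\end{equation}
The errors in \eqref{eq:hf} and \eqref{eq:lf} need not be summable. The anchors keep them from accumulating, as the next lemma shows.

\begin{lemma}\label{lem:values}
Let Assumptions \ref{as:f} and \ref{as:ui} hold. Then $f^h(\bX_k)\to\inf_jf^h(\bX_j)>-\infty$ w.p.1.
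\end{lemma}
\begin{proof}
Fix $j$. For large $k$, the point $\bX_k$ is reached from the output of an HF iteration by at most $R$ LF iterations. Apply \eqref{eq:anchor} to that HF iteration and \eqref{eq:lf} to the LF iterations. This gives $f(\bX_k)\le f(\bX_j)+o(1)$. Hence
\[
\limsup_kf(\bX_k)\le\inf_jf(\bX_j)\le\liminf_kf(\bX_k).
\]
The infimum is finite because $f$ is bounded below.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
By Lemma \ref{lem:values}, $f(\bX_k)-f(\bX_{k+1})\to0$. Along the HF iterations, \eqref{eq:hf} and \eqref{eq:depth} therefore give $\Gamma(\bX_k)\to0$. By \eqref{eq:grad}, the upper limit of $\|\nabla f(\bX_k)\|$ along these iterations is at most $\sqrt d\,\omega(t)$ for every $t\in(0,\Delta_{\max}]$, so it is zero.

Along the LF iterations, \eqref{eq:lf} gives $\|\bX_{k+1}-\bX_k\|\to0$. If $k$ is an LF iteration, the next HF iteration $k'$ satisfies $k'\le k+R$. Hence $\|\bX_{k'}-\bX_k\|\to0$, and
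\[
\|\nabla f(\bX_k)\|\le\|\nabla f(\bX_{k'})\|+\omega(\|\bX_{k'}-\bX_k\|)\to0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}
Write $\delta_r=\delta(2^r)$. We show that the estimated gain contracts until it is of order $\delta_r$.

\begin{lemma}\label{lem:contract}
Let Assumptions \ref{as:f} and \ref{as:ui} hold. W.p.1, for all sufficiently large $r$,
\begin{align}
\Gamma(\bZ_r)&\le G_r+130\,\delta_r,\label{eq:cert}\\
G_{r+1}&\le\tfrac14G_r+64(R+4)\,\delta_r.\label{eq:rec}
\end{align}
\end{lemma}
\begin{proof}
Work on the sample path fixed above. Take $r$ large enough that Lemma \ref{lem:acc} applies and $\delta_r\le1$. A minimizer $n^*$ in \eqref{eq:delta} for $B=2^r$ has $n^*\le2^r\delta_r$ and $\varphi(n^*)\le\delta_r$. Since $\varphi$ is nonincreasing,
\begin{equation}\label{eq:enough}
\varphi(n)\le\delta_r\qquad\text{for all }n\ge2^r\delta_r .
\end{equation}
In particular, the two gains in Step \ref{st:check} are estimated to within $64\delta_r$.

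For large $r$ we also have $2\Delta_r\omega(\Delta_r)\le2^{-r/2}\le\delta_r$. Applying these two facts to epoch $r-1$ and using \eqref{eq:depth}, we obtain
\[
\Gamma(\bZ_r)\le G_r+65\delta_{r-1}\le G_r+130\delta_r .
\]
This is \eqref{eq:cert}. For \eqref{eq:rec} we distinguish two cases.

\emph{Case $G_r<\delta_r$.} The point $\bZ_r$ competes in Step \ref{st:check}, so
\[
G_{r+1}\le\Gamma(\bZ_r)+64\delta_r\le195\delta_r .
\]
This implies \eqref{eq:rec}, because $G_r\ge0$.

\emph{Case $G_r\ge\delta_r$.} Since $2^{-r/2}\le\delta_r\le1$, we have $\delta_r\le\theta_r\le G_r$. Then $N_r\ge2^r\delta_r$, and \eqref{eq:enough} gives $\varepsilon_r\le32\delta_r$.

Let $D_r$ be the value of $f$ at the first incumbent of the epoch minus its value at the last. By Lemma \ref{lem:values}, $D_r\le1/4$ for large $r$. The epoch has $T_r$ HF iterations and at most $RT_r$ LF iterations. Summing \eqref{eq:hf} and \eqref{eq:lf} over the epoch gives
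\[
\sum_{k\text{ HF}}\Gamma_r(\bX_k)\le D_r+2(R+1)T_r\varepsilon_r .
\]
As $T_r\ge1/\theta_r$, some HF iteration has $\Gamma_r(\bX_k)\le\theta_r/4+2(R+1)\varepsilon_r$. The gains recorded in Step \ref{st:design} are accurate to within $2\varepsilon_r$, so
\[
\Gamma_r(\bY_r)\le\theta_r/4+(2R+6)\varepsilon_r\le G_r/4+64(R+3)\delta_r .
\]
Finally, $G_{r+1}\le\Gamma_r(\bY_r)+64\delta_r$, which gives \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Put $U_r=G_r/\delta_r$. From \eqref{eq:rec} and $\delta_{r+1}\ge\delta_r/2$ we get $U_{r+1}\le U_r/2+128(R+4)$ for large $r$. Hence $\limsup_rU_r\le256(R+4)$, and \eqref{eq:cert} gives
\begin{equation}\label{eq:final}
\Gamma(\bZ_r)\le\kappa_\Gamma\,\delta(2^r)\qquad\text{for all large }r.
\end{equation}

It remains to count the cost. A call of \texttt{SBFE} with block size $n$ costs at most $4(1+\kappa)rn$. A round, including its LF models, therefore costs $\mcO(r^2N_r)$, and Step \ref{st:check} costs $\mcO(r^22^r)$. Since $1/\theta_r\ge1$ and $2^r\theta_r\ge1$, we have $T_rN_r\le2^{r+2}$. Thus the first $r$ epochs cost at most $\kappa_Wr^22^r$, where $\kappa_W\ge1$ depends only on $d$, $R$ and $\kappa$.

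Let $r$ be the first epoch not completed within cost $W\ge2$. Then $\bZ(W)=\bZ_r$ and $W<\kappa_Wr^22^r$. Either $r>\log_2W$ or $r\le\log_2W$, and in both cases $2^r\ge W/(\kappa_W(\log_2W)^2)$. The theorem follows from \eqref{eq:final}, the monotonicity of $\delta$, and \eqref{eq:grad}.
\end{proof}

\section{Sharpness of the Results}
We now turn from MR-BFDF to arbitrary methods. In the examples of this section, the HF inputs $\xi_1,\xi_2,\dots$ are iid uniform on $[0,1]$ and the LF simulation is deterministic.

A \emph{method} is any adaptive, possibly randomized, rule that queries the two simulations and outputs iterates, each after finitely many queries. An HF query may use the next unused input or any input used before, so CRN are unrestricted.

Call a problem \emph{regular} if $f^h$ and the deterministic LF function are bounded below with Lipschitz gradients, and the HF noise is bounded by a constant. Regular problems satisfy the function and noise assumptions of \cite{HM24}. Call a method \emph{consistent} if, on every regular problem, it outputs an infinite sequence w.p.1 and $\|\nabla f^h(\bX_k)\|\to0$ in probability.

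\subsection{Necessity of the Assumptions}
\begin{theorem}[Necessity]\label{thm:nec}
Let $d\ge2$ and fix any consistent method.
\begin{enumerate}
\item[(i)] Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\liminf_{t\to\infty}\psi(t)/t<\infty$. There is a problem with $f^h(\bx)=F^\ell(\bx)=\|\bx\|^2$ such that \eqref{eq:psi} holds, $F^h(\bx,\cdot)$ takes finitely many values for each $\bx$, and
\[
\limsup_{k\to\infty}\|\nabla f^h(\bX_k)\|\ge1/4\quad\text{w.p.1.}
\]
\item[(ii)] There is a problem such that $f^h$ is $C^\infty$ and bounded below, $\nabla f^h$ is bounded, $|E(\bx)|\le2$ for all $\bx$, and $\limsup_k\|\nabla f^h(\bX_k)\|\ge1/2$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

By part (i), a uniformly bounded first moment does not suffice, even if all moments are finite at each point. The exact LF simulation does not help, because the method cannot know that it is exact. Together with Theorem \ref{thm:conv}, this answers Q1.

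\begin{corollary}[Exact Noise Condition]\label{cor:iff}
Let $d\ge2$ and let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing. A method that achieves \eqref{eq:goal} on every problem satisfying Assumption \ref{as:f} and \eqref{eq:psi} exists if and only if $\psi(t)/t\to\infty$. In that case MR-BFDF is such a method.
\end{corollary}
\begin{proof}
If $\psi(t)/t\to\infty$, then \eqref{eq:psi} implies Assumption \ref{as:ui}, and Theorem \ref{thm:conv} applies. Conversely, regular problems satisfy Assumption \ref{as:f} and \eqref{eq:psi}, so any such method is consistent. Theorem \ref{thm:nec}(i) then excludes $\liminf\psi(t)/t<\infty$.
\end{proof}

All our counterexamples rest on the following construction.

\begin{lemma}[hidden perturbations]\label{lem:hide}
Let $f_0,g_0,g_1,\dots$ be measurable functions on $\real^d$ with $\sum_j|g_j(\bx)|<\infty$ for all $\bx$. Let $n_0\le n_1\le\cdots$ be positive integers and let $t_j>0$ satisfy
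\begin{equation}\label{eq:small}
\sup_{\bx}|g_j(\bx)|\le2^{-j-1}t_j/n_j .
\end{equation}
Put $A_j(\bx)=(2^{-j-1},\,2^{-j-1}+|g_j(\bx)|/t_j]$. For $j\in\{0,1,\dots,\infty\}$ define
\[
F_j(\bx,\xi)=f_0(\bx)+\sum_{i<j}t_i\sgn(g_i(\bx))\,\ind\{\xi\in A_i(\bx)\},\qquad f_j=f_0+\sum_{i<j}g_i .
\]
Then $F_j$ has mean $f_j$, and its noise is bounded by a constant when $j<\infty$.

Run any method on $F_j$ and on $F_\infty$, with the same inputs, internal randomness and LF simulation. With probability at least $1-2^{-j}$, the two runs agree on everything that is output after at most $n_j$ HF queries.
\end{lemma}
\begin{proof}
The sets $A_i(\bx)\subset(2^{-i-1},2^{-i}]$ are disjoint and have probabilities $|g_i(\bx)|/t_i$. This gives the mean. For finite $j$, the noise is at most $\sum_{i<j}(t_i+\sup|g_i|)$.

By \eqref{eq:small}, all the sets $A_i(\bx)$ with $i\ge j$ and $\bx\in\real^d$ lie in one set of measure at most $\sum_{i\ge j}2^{-i-1}/n_i\le2^{-j}/n_j$. With probability at least $1-2^{-j}$, none of $\xi_1,\dots,\xi_{n_j}$ belongs to that set. In that event $F_j(\cdot,\xi_i)=F_\infty(\cdot,\xi_i)$ for all $i\le n_j$.
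\end{proof}

The simulation $F_j$ depends only on $(g_i,t_i)$ for $i<j$. We may therefore choose $n_j$, $g_j$ and $t_j$ after examining how the method behaves on $F_j$.

For part (i) we need perturbations that move the stationary point of $\|\bx\|^2$ a fixed distance and yet are summable at every point. We obtain them by cutting thin descending channels out of the origin in different directions. This is where $d\ge2$ is used.

\begin{lemma}[thin channels]\label{lem:channel}
Let $d\ge2$. There are compactly supported functions $q_1,q_2,\dots$ with Lipschitz gradients such that:
\begin{enumerate}
\item[(i)] $\|\bx\|^2-q_j(\bx)$ has no stationary point in $\mcB(\bm0;1/8)$;
\item[(ii)] for every $\bx$, only finitely many $q_j(\bx)$ are nonzero, and $\sum_j|q_j(\bx)|\le2/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:channel}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
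(i) Let $f_0(\bx)=F^\ell(\bx)=\|\bx\|^2$, $q_0=0$ and $g_j=q_j-q_{j+1}$. Then $f_j=f_0-q_j$ for finite $j$, and $f_\infty=f_0$. Also $|g_j|\le1$ and $\sum_j|g_j|\le4/3$. Choose $K$ such that $\psi(t)\le Kt$ for arbitrarily large $t$. Set $n_0=1$ and $k_0=0$, and pick $t_0\ge2$ with $\psi(t_0)\le Kt_0$.

Let $j\ge1$ and suppose $F_j$ has been defined. It gives a regular problem. By Lemma \ref{lem:channel}(i) and compactness, $\|\nabla f_j\|$ is bounded away from zero on $\mcB(\bm0;1/8)$. Consistency then provides $k_j>k_{j-1}$ and $n_j\ge n_{j-1}$ with the following property. With probability at least $1-2^{-j}$, the run on $F_j$ outputs $\bX_{k_j}$ after at most $n_j$ HF queries, and $\|\bX_{k_j}\|>1/8$. Pick $t_j\ge2^{j+1}n_j$ with $\psi(t_j)\le Kt_j$, so that \eqref{eq:small} holds.

Take $F^h=F_\infty$. By Lemma \ref{lem:hide}, the run on $F^h$ outputs an iterate $\bX_{k_j}$ with $\|\bX_{k_j}\|>1/8$ with probability at least $1-2^{1-j}$. By the Borel--Cantelli lemma, w.p.1 we have $\|\nabla f^h(\bX_{k_j})\|>1/4$ for all large $j$.

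Since $f_\infty=f_0$, the noise has absolute value $t_j$ on $A_j(\bx)$ and vanishes off these sets. Only finitely many $A_j(\bx)$ are nonempty, so the noise takes finitely many values. Finally,
\[
\mbE\,\psi(|E(\bx)|)\le\psi(0)+\sum_j\frac{\psi(t_j)}{t_j}\,|g_j(\bx)|\le\psi(0)+\frac{4K}{3}.
\]

(ii) Let $f_0(\bx)=F^\ell(\bx)=\log(1+e^{-x_1})$ and $t_j=1$ for all $j$. Put $L_0=0$, $k_{-1}=0$ and $n_{-1}=1$. We choose $g_j$ supported in disjoint slabs, and maintain that $f_j$ is bounded below, has a Lipschitz gradient, and satisfies $\partial_1f_j\le\frac12\partial_1f_0$.

Given $F_j$, the problem is regular and $\|\nabla f_j(\bx)\|\ge\frac12(1+e^{x_1})^{-1}$. By consistency, the first coordinate of $\bX_k$ tends to $+\infty$ in probability. Choose $k_j>k_{j-1}$, $n_j\ge n_{j-1}$ and $M_j>L_j+1$ with the following property. With probability at least $1-2^{-j}$, the iterate $\bX_{k_j}$ is output after at most $n_j$ HF queries and has first coordinate in $[L_j+1,M_j]$.

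Let $\chi_j:\real\to[0,1]$ be smooth, equal to $1$ on that interval, and supported in $[L_j,M_j+1]$. Put $L_{j+1}=M_j+2$. Choose $0<a_j\le2^{-j-1}/n_j$ so small that $a_j|\chi_j'(x_1)|\le\frac12|\partial_1f_0(\bx)|$ everywhere, and set
\[
g_j(\bx)=a_j\chi_j(x_1)\sin(x_2/a_j+\vartheta_j).
\]
Here $\vartheta_j\in\{0,\pi/2\}$ is chosen so that, in the run on $F_j$, the inequality $|\cos(x_2/a_j+\vartheta_j)|\ge1/\sqrt2$ holds at $\bX_{k_j}$ with probability at least $1/2$. One of the two values works because $\cos^2+\sin^2=1$. The slabs are disjoint, so $f_{j+1}$ has the required properties.

Take $F^h=F_\infty$. The sum defining $f_\infty$ is locally finite, so $f_\infty$ is $C^\infty$. We have $f_\infty\ge-1$, $|\partial_1f_\infty|\le3/2$, $|\partial_2f_\infty|\le1$ and $|E(\bx)|\le2$. By Lemma \ref{lem:hide}, $|\partial_2f_\infty(\bX_{k_j})|\ge1/\sqrt2$ with probability at least $1/2-2^{1-j}$. By the reverse Fatou lemma, this occurs for infinitely many $j$ with probability at least $1/2$.
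\end{proof}

\subsection{Optimality of the Rate near the Boundary}
For $\nu=1$, Corollary \ref{cor:rates}(ii) gives the rate $(\log W)^{-b/2}$. This rate cannot be improved, even on strongly convex problems and even when the constant may depend on the problem and the sample path.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $d\ge1$ and $b>0$. Fix any method that, for each $W$, reports a point $\bZ(W)$ after at most $W$ HF queries. There is a problem such that $f^h$ is strongly convex with a Lipschitz gradient, \eqref{eq:psi} holds with $\psi(t)=t\log^b(2+t)$, and
\[
\mbP\left\{\limsup_{W\to\infty}\,(\log W)^{b/2}\,\|\nabla f^h(\bZ(W))\|>0\right\}\ge\frac12 .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\subsection{The One-Dimensional Case}
On the line, three function values can trap a stationary point, as in classical bracketing search \cite{Kie53}. This removes the need for any uniformity of the noise.

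\begin{theorem}[Dimension One]\label{thm:one}
Let $d=1$. There is a method that achieves \eqref{eq:goal} whenever Assumption \ref{as:f} holds and $\mbE|F^h(x,\xi^h)|<\infty$ for each $x$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:one}.
\end{proof}

\section{Conclusion}
The almost sure convergence proved in \cite{HM24} remains attainable, by a multi-radius variant of ASTRO-BFDF, under uniformly integrable HF noise and a uniformly continuous HF gradient. The LF simulation may be arbitrary. In dimension at least two, no weaker uniform moment bound suffices for any method, while in dimension one the existence of the mean is enough. The same variant adapts its rate to unknown tails and unknown smoothness.

We have proved optimality of the rate only for logarithmic moments and Lipschitz gradients. We make no optimality claim for the exponents in Corollary \ref{cor:rates}(i), or for the dependence on $d$. Our bounds show that the LF simulation cannot harm the guarantee, but they do not quantify its benefit, and we have not tested the method numerically.

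\appendix

\section{Proof of Lemma \ref{lem:channel}}\label{app:channel}
\begin{proof}
Let $\bu_j=\cos(2^{-j})\be_1+\sin(2^{-j})\be_2$, $h_j=4^{-j-2}$, and $\beta(t)=(\max\{1-t,0\})^2$ for $t\ge0$. Write $\bx=s\bu_j+\by$ with $\by\perp\bu_j$, and define
\[
q_j(\bx)=\beta\!\left(\frac{\|\by\|^2}{h_j^2}\right)\rho_j(s),\qquad
\rho_j(s)=2s^2(1-s)^2\,\ind\{0\le s\le1\}+\frac{h_j}{4}\,s\,\beta\!\left(\frac{s^2}{h_j^2}\right).
\]
Each factor has compact support in its own variable and a Lipschitz gradient. Hence $q_j$ has compact support and a Lipschitz gradient.

\emph{Proof of (i).} Drop the index $j$, and let $\tilde f(\bx)=s^2+\|\by\|^2-q(\bx)$. Then
\[
\nabla_{\by}\tilde f=2\by\left(1-\beta'(\|\by\|^2/h^2)\,\rho(s)/h^2\right).
\]
Since $-2\le\beta'\le0$ and $\rho\ge-h^2/4$, the factor in parentheses is at least $1/2$. So every stationary point has $\by=\bm0$.

On that axis, for $s\le1/8$, we have $\partial_s\tilde f=P(s)-\frac h4Q(s)$, where
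\[
P(s)=2s-4s(1-s)(1-2s)\ind\{s\ge0\},\qquad Q(s)=(1-t)(1-5t)\ind\{t\le1\},\qquad t=s^2/h^2 .
\]
On $[0,1/8]$ we have $(1-s)(1-2s)\ge21/32$. It follows that $P(s)\le-\frac58|s|$ for all $s\le1/8$.

If $|s|<h/\sqrt5$, then $Q(s)>0$, and hence $\partial_s\tilde f<0$. Otherwise we use $Q\ge-4/5$ to get
\[
\partial_s\tilde f\le-\frac{5h}{8\sqrt5}+\frac h5<0 .
\]
Thus there is no stationary point with $s\le1/8$.

\emph{Proof of (ii).} The function $\rho_j$ vanishes outside $[-h_j,1]$, and $|\rho_j(s)|\le(8/27+h_j/4)|s|\le|s|/3$. Therefore
\begin{equation}\label{eq:qbound}
|q_j(\bx)|\le\tfrac13\min\{1,\|\bx\|\}.
\end{equation}
Suppose $q_i(\bx)\ne0$ and $q_j(\bx)\ne0$ with $i<j$. Then $\bx$ lies within $h_i$ of both lines $\real\bu_i$ and $\real\bu_j$. The angle between these lines lies in $[2^{-i-1},1/2]$, so its sine is at least $2^{-i-2}$. Writing $\bx=s\bu_i+\by$ with $\by\perp\bu_i$, we get $|s|2^{-i-2}\le2h_i$. Hence
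\[
\|\bx\|\le|s|+h_i\le2^{i+4}h_i=2^{-i}.
\]
For $\bx\ne\bm0$, it follows that only finitely many indices have $q_i(\bx)\ne0$. By \eqref{eq:qbound}, each such index except the largest contributes at most $2^{-i}/3$, and the largest contributes at most $1/3$. The sum is at most $2/3$. At $\bx=\bm0$ every term vanishes.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $f_0(\bx)=F^\ell(\bx)=\|\bx\|^2/2$. All perturbations will depend on $s=x_1$ only, and primes denote derivatives in $s$. Fix a smooth $\chi:\real\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and is supported in $[-1,1]$. Choose $\eta\in(0,1/4]$ so small that $\beta(s)=\eta(\eta-s)\chi(s)$ satisfies $|\beta''|\le1/2$. Note that $|\beta|\le1/2$.

Choose integers $n_j\ge2^{j+1}$ increasing so quickly that $h_j=(\log n_j)^{-b/2}$ satisfies $h_0\le1$ and $h_{j+1}\le2^{-j-2}h_j$. Put $t_j=n_j^2$ and $z_0=0$. Given $F_j$ and $z_j$, let $S_j$ be the first coordinate of $\bZ(n_j)$ in the run on $F_j$. Choose a sign $\varsigma_j$ with $\mbP\{\varsigma_j(S_j-z_j)\le0\}\ge1/2$, and set
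\[
g_j(s)=h_j^2\,\beta\!\left(\varsigma_j(s-z_j)/h_j\right),\qquad z_{j+1}=z_j+\varsigma_j\eta h_j .
\]
Then \eqref{eq:small} holds. Take $F^h=F_\infty$.

\emph{The objective.} The function $g_j$ is supported in $I_j=[z_j-h_j,z_j+h_j]$. The middle half of $I_j$ contains $I_{j+1}$, and on that middle half
\begin{equation}\label{eq:affine}
g_j(s)=-\varsigma_j\eta h_j(s-z_{j+1}).
\end{equation}
Hence the functions $g_j''$ are nonzero on disjoint sets, and $1/2\le f_j''\le3/2$ for every finite $j$. By \eqref{eq:affine} and induction, $f_j'(s)=s-z_j$ on $I_j$.

The series $\sum_jg_j$ and $\sum_jg_j'$ converge uniformly. Therefore $f_\infty$ is $\frac12$-strongly convex with a Lipschitz gradient, and $f_\infty'$ vanishes at $z_\infty=\lim_jz_j$. Since $\sum_{i>j}h_i\le h_j/3$, we have $\varsigma_j(z_\infty-z_j)\ge\frac23\eta h_j$.

\emph{The error.} By Lemma \ref{lem:hide}, with probability at least $1/2-2^{-j}$ the first coordinate $S$ of $\bZ(n_j)$ in the run on $F_\infty$ satisfies $\varsigma_j(S-z_j)\le0$. In that event
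\[
\|\nabla f_\infty(\bZ(n_j))\|\ge\tfrac12|S-z_\infty|\ge\tfrac13\eta\,(\log n_j)^{-b/2}.
\]
By the reverse Fatou lemma, this occurs for infinitely many $j$ with probability at least $1/2$.

\emph{The moment bound.} We have $|f_\infty-f_0|\le1$. So $|E(\bx)|\le t_j+1$ on $A_j(\bx)$, and $|E(\bx)|\le1$ off these sets. Using $\log(t_j+3)\le3\log n_j$, we get
\[
\mbE\,\psi(|E(\bx)|)\le\psi(1)+2\cdot3^b\sum_j|g_j(s)|/h_j^2 .
\]
If $s\in I_{j+1}$, then \eqref{eq:affine} bounds the $j$-th term of the sum by $h_{j+1}/h_j\le2^{-j-2}$. The intervals are nested, so at most one $j$ has $s\in I_j\setminus I_{j+1}$, and that term is at most $1/2$. All other terms vanish. The sum is therefore at most $1$, which proves \eqref{eq:psi}.
\end{proof}

\section{Proof of Theorem \ref{thm:one}}\label{app:one}
\begin{proof}
Let $z_i=\sgn(i)\sqrt{|i|}$ for $i\in\mathbb Z$. Consecutive points are at most $1$ apart, and their spacing tends to zero at infinity. Let $\mathcal D$ be the countable set obtained from these points by repeatedly taking midpoints. Attach to each $x\in\mathcal D$ one stream of iid replications, drawn when needed, and let $\Fbar_k(x)$ be the mean of its first $k$ terms. By the strong law of large numbers, w.p.1 we have $\Fbar_k(x)\to f(x)$ for all $x\in\mathcal D$. Fix such a sample path.

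\emph{The method.} At iteration $k$, a \emph{bracket} is a triple of points whose middle point has the smallest value of $\Fbar_k$, with ties allowed. To \emph{bisect} a bracket, insert the midpoints of its two arms, select the best of the three interior points, and keep it together with its two neighbors. The result is a bracket inside the old one, and each of its arms is half of an old arm.

If $\Fbar_k(z_1)\le\Fbar_k(z_0)$, put $y_i=z_i$ for $i\ge0$. Otherwise put $y_i=z_{1-i}$. Let $J_k$ be the smallest $i\in\{1,\dots,k\}$ with $\Fbar_k(y_i)\le\Fbar_k(y_{i+1})$. If there is none, set $J_k=k+1$ and $X_k=y_{k+1}$. Otherwise $(y_{J_k-1},y_{J_k},y_{J_k+1})$ is a bracket. Bisect it $k$ times and let $X_k$ be the final middle point.

\emph{Convergence.} Suppose $|f'(X_k)|\ge\epsilon>0$ along a subsequence. Passing to a further subsequence, we may assume that the direction of $(y_i)$ is fixed, and that $J_k$ either is constant or tends to infinity.

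Suppose first that $J_k$ is constant, and fix $m$. The bracket after $m$ bisections has finitely many possible values. Along a further subsequence it equals a fixed triple $x^-<x^\circ<x^+$, with $x^+-x^-\le2^{1-m}$. Taking limits gives $f(x^\circ)\le\min\{f(x^-),f(x^+)\}$. So $f$ attains its minimum over $[x^-,x^+]$ at an interior point, where $f'$ vanishes. For $k\ge m$ in this subsequence, $X_k\in[x^-,x^+]$, and hence $\epsilon\le\omega(2^{1-m})$. This is false for large $m$.

Suppose now that $J_k\to\infty$. Then $X_k$ tends to infinity in the direction of $(y_i)$. For each fixed $i$, we have $\Fbar_k(y_{i+1})\le\Fbar_k(y_i)$ for all large $k$ in the subsequence. So $f(y_i)$ is nonincreasing in $i$, and it converges because $f$ is bounded below.

Choose $\rho>0$ with $\omega(\rho)\le\epsilon/2$. On $[X_k,X_k+\rho]$, the derivative $f'$ has constant sign and $|f'|\ge\epsilon/2$. For large $k$, this interval contains two points $y_i$ and $y_{i'}$ that are at least $\rho/2$ apart. Then $|f(y_i)-f(y_{i'})|\ge\epsilon\rho/4$ for arbitrarily large $i$ and $i'$, which contradicts the convergence of $f(y_i)$.
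\end{proof}

\end{document}
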